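# The Least Privacy Fee in Constant Function Market Makers That Can Reshape Their Liquidity

Claude

*Autonomous unpublished manuscript*

## Abstract

Goyal and Ramseyer make a constant function market maker (CFMM) locally private by moving its state randomly along its trading curve after each trade. They charge a fee that equals the expected additional arbitrage at every external price. We ask how small such an exactly matching fee can be, for a single trade, when the market may also publish a different curve.

For two assets we find the minimum in closed form. One mechanism attains it for every convex curve, every trade, and every state with enough reserves. The binary noise proposed by Goyal and Ramseyer costs at most $e^\varepsilon$ times the minimum, and this factor is tight.

For $d$ volatile assets we consider a smooth, sufficiently deep pool, a privacy level $\varepsilon\le1$, and a trade masked in a ball of radius $R$ in the pool's price-impact norm. If at most a fraction $\kappa$ of the liquidity may be withdrawn in any direction, the least worst-case fee is $\Theta\big(R^2d/(\varepsilon^2(1+\kappa d))\big)$. This is linear in $d$ on a fixed curve and independent of $d$ for any constant $\kappa>0$. Reshaping preserves the pool's liquidity in expectation, though not in each realization.

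## 1 Introduction

A CFMM holds reserves of a volatile asset $X$ and a numeraire $Y$, and accepts the trades that keep these reserves on a given curve. Its quotes are public. Anyone who compares the quotes before and after a trade can recover the size of that trade [1].

Goyal and Ramseyer [12] let each trader buy protection from this attack. The trader names a masking interval $\tau$ and a privacy level $\varepsilon$, and the CFMM follows the trade with a random trade against a hidden account. This noise misprices the pool, and the trader pays for the resulting arbitrage through a *privacy fee*. For zero-mean noise, one fee matches the expected loss at every external price.

Their paper asks which state-independent noise is cheap in all states, and suggests studying trading functions designed for privacy. Behind both questions is the question of how small the fee can be made. Their accounting involves only expected arbitrage, so it applies equally to a market that randomizes the shape of its curve. We determine how much this freedom can save.

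### 1.1 Our Contributions

We allow the market to publish any convex quote after a trade. We call a mechanism *priceable* if its fee equals the expected additional arbitrage at every external price (Definition 3.2). Our optimality statements concern the fee of one trade under this requirement.

**Two assets.** Every private, priceable mechanism charges at least an explicit fee $\Gamma^*$, a Jensen gap of the curve at three points (Theorem 4.2). The *flattening mechanism* charges exactly $\Gamma^*$ for all trades at once, and it is truthful (Theorem 4.3). It replaces a stretch of the curve by a constant-sum segment at a random price. Both results assume that the reserves exceed a threshold, below which no private, priceable mechanism exists.

This gives the exact room for improvement in [12]. Their binary noise is optimal at the ends of the masking interval. At its midpoint the fee can be divided by exactly $(e^\varepsilon+1)/2$, on every curve. No fee can be divided by more than $e^\varepsilon$ (Corollary 4.4).

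**Fixed curves.** On a curve with a long constant-sum segment, binary noise is the only state-independent noise within a bounded factor of the minimum (Proposition 4.5). On a curve with curvature of order $\lambda$, any noise that masks an interval of width $w$ has worst-case fee $\Omega(\lambda w^2e^{-2\varepsilon/3})$, whereas $\Gamma^*=O(\lambda w^2e^{-\varepsilon})$ for $\varepsilon\ge1$. On a staircase curve with long steps, state-dependent noise attains $\Gamma^*$ without any reshaping (§4.2).

**Many assets.** With $d$ volatile assets the saving is large even for small $\varepsilon$. For deep, smooth pools and $\varepsilon\le1$, Theorem 4.10 gives the trade-off between the fee and the amount of reshaping, up to absolute constants. The mechanism takes a little liquidity from every direction and places it in the one direction along which the noise was drawn. This removes the factor $d$ that is unavoidable on a fixed curve.

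### 1.2 Related Work

#### 1.2.1 Decentralized Finance

Our starting point is [12], whose adversary, hidden account, and privacy notion we keep. There are two differences.

- They compute the fee of a given noise distribution. We minimize the fee over mechanisms.
- Their pool has two assets and stays on one curve. Our lower bounds cover changes of curve, and we also treat many assets.

Chitra et al. [7] obtain privacy by splitting and shuffling trades. Nakamura [15] computes the loss from given noise channels in the Kyle and Glosten–Milgrom models. We use two known descriptions of a CFMM: through the convex conjugate of its curve [2], and as a mixture of limit orders [14].

#### 1.2.2 Prediction Markets

Cummings et al. [8] show that noisy cost-function markets without fees cannot combine a fixed privacy level with bounded loss. Frongillo and Waggoner [10] restore bounded loss with a uniform fee. These works bound the total subsidy and do not ask the fee to match the loss.

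#### 1.2.3 Differential Privacy

On a fixed curve of constant curvature, minimizing the fee means minimizing the variance of an unbiased locally private estimator. For an interval, Park et al. [16] solve the minimax problem for $\varepsilon\le0.712$, and Baek et al. [4] give numerically certified solutions. For a ball and $\varepsilon\le 1$, the optimal variance is of order $d/\varepsilon^2$ [3, 9]. Our fees are below these optima because we randomize the curve as well.

Several ingredients come from this literature. Applying randomized response [17] to a comparison with a random threshold is the dithering used in [16]. Our multi-asset reserve noise is the hemisphere mechanism of Duchi et al. [9]. The measures $Q_\pm$ in Theorem 4.2 come from the reduction of a private pair of distributions to randomized response [13]. Theorem 4.3 is a universal optimality statement in the spirit of Ghosh et al. [11], with trading curves in the role of loss functions.

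## 2 Preliminaries

### 2.1 Constant Function Market Makers

We describe a CFMM with $d$ volatile assets by its convex level curve $\mathcal Y:(0,\infty)^d\to[0,\infty)$. At state $x$, a trader who sells $\Delta$ receives $\mathcal Y(x)-\mathcal Y(x+\Delta)$ units of $Y$. As in [12], there is no trading fee.

If the true price is $p\in(0,\infty)^d$, the arbitrage available at state $z$ is
$$A_z(p)=\langle p,z\rangle+\mathcal Y(z)-V(p),\qquad V(p)=\inf_{z'}\big(\langle p,z'\rangle+\mathcal Y(z')\big)\ge0. \tag{1}$$

Until §4.3 we take $d=1$. The spot price $P$ is minus the right derivative of $\mathcal Y$, so it is nonincreasing. We assume that it is positive, tends to $\infty$ at $0$, and tends to $0$ at $\infty$. Then $A_z(P(z))=0$ and
$$A_z(p)=\int_0^z(p-P(t))_+\,dt+\int_z^\infty(P(t)-p)_+\,dt. \tag{2}$$

### 2.2 Differential Privacy

Write $\mu_\Delta$ for the law of a mechanism's public output on trade $\Delta$, and $\mathbb E_\Delta$ for expectation under it. All functions of the output are assumed measurable.

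**Definition 2.1 (Personalized local differential privacy [6]).** A mechanism is *private* for the specification $(\tau,\varepsilon)$ if $\mu_\Delta\le e^\varepsilon\mu_{\Delta'}$ for all $\Delta,\Delta'\in\tau$.

We assume that $0<\varepsilon<\infty$ and that $x+\tau$ lies in the domain of $\mathcal Y$. We write
$$\theta=\frac1{e^\varepsilon+1},\qquad C=\frac1{1-2\theta}=\frac{e^\varepsilon+1}{e^\varepsilon-1}.$$

## 3 Model

### 3.1 Adversary and System Model

The adversary knows the specification $(\tau,\varepsilon)$ and sees all quotes before and after the trade. The trader's payments, including the fee, are hidden. A hidden account supplies or absorbs the assets needed to change the pool's reserves. Following [12], we assume that this account is always solvent.

### 3.2 Reshaping Mechanisms

A *quote* is a closed convex function $g:\mathbb R^d\to\mathbb R\cup\{\infty\}$ with $g(0)=0$. It offers $-g(q)$ units of $Y$ for a sale of $q$. Its *arbitrage function* is
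$$W(p)=\sup_q\big(-g(q)-\langle p,q\rangle\big),$$
which is convex and nonnegative. The CFMM at state $z$ has the quote $g(q)=\mathcal Y(z+q)-\mathcal Y(z)$, closed at the boundary of its domain, and $W=A_z$.

**Definition 3.1 (Mechanism).** A mechanism executes the trade $\Delta\in\tau$ on the current curve at state $x$ and charges a fee $\Gamma(\Delta)$. It then publishes a random quote, whose law may depend on $\mathcal Y,x,\tau,\varepsilon$ and $\Delta$. It is a *fixed-curve* mechanism if the quote is that of the same CFMM at a random state $Z$.

The mechanisms of [12] are fixed-curve mechanisms in which the law of $Z-x$ does not depend on $x$.

### 3.3 Additional Arbitrage

Without privacy, the trade would leave arbitrage $A_{x+\Delta}(p)$.

**Definition 3.2 (Priceability).** A mechanism is *priceable* if, for all $\Delta\in\tau$ and all true prices $p$,
$$\mathbb E_\Delta W(p)=A_{x+\Delta}(p)+\Gamma(\Delta). \tag{3}$$

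By (1), a fixed-curve mechanism is priceable exactly when $\mathbb E_\Delta Z=x+\Delta$ and $\Gamma(\Delta)=\mathbb E_\Delta\mathcal Y(Z)-\mathcal Y(x+\Delta)$. These are the zero-mean condition and the noise fee of [12]. The second derivative of an arbitrage function is the pool's liquidity, so (3) also preserves expected liquidity at every price.

Equality in (3) is the notion stated in the abstract of [12]. Their formal definition asks only that no strategy gain from the noise, which allows the fee to exceed the loss. With arbitrary quotes, that weaker condition admits no positive lower bound, since the pool could stop quoting. We use equality throughout.

## 4 The Least Privacy Fee of a Priceable Mechanism

Let $\tau=[l,u]$ have width $w>0$ and midpoint $m$. Stretch the possible post-trade states about their midpoint by the factor $C$:
$$z_\Delta=x+m+C(\Delta-m),\qquad x_-=z_l,\qquad x_+=z_u.$$
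We call $[x_-,x_+]$ the *window*. Its length is $S=Cw$. The condition $x_->0$ is equivalent to $e^\varepsilon>(x+u)/(x+l)$.

**Definition 4.1 (Three-point fee).** Suppose $x_->0$. Let $\nu_\Delta$ put mass $\theta$ on each of $x_-$ and $x_+$, and mass $1-2\theta$ on $z_\Delta$. Define
$$\Gamma^*(\Delta)=\theta\,\mathcal Y(x_-)+\theta\,\mathcal Y(x_+)+(1-2\theta)\,\mathcal Y(z_\Delta)-\mathcal Y(x+\Delta).$$

The mean of $\nu_\Delta$ is $x+\Delta$, so (1) gives
$$\mathbb E_{Z\sim\nu_\Delta}A_Z(p)=A_{x+\Delta}(p)+\Gamma^*(\Delta)\quad\text{for all }p. \tag{4}$$
Drawing the next state from $\nu_\Delta$ would not be private, because the atom at $z_\Delta$ reveals the trade. Nevertheless, $\Gamma^*$ is the least fee. We begin with the lower bound.

**Theorem 4.2.** *Let $d=1$. If $x_->0$, every private, priceable mechanism has $\Gamma(\Delta)\ge\Gamma^*(\Delta)$ for every $\Delta\in\tau$. If $x_-<0$, no private, priceable mechanism exists.*

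*Proof.* By privacy,
$$Q_+=\frac{e^\varepsilon\mu_u-\mu_l}{e^\varepsilon-1},\qquad Q_-=\frac{e^\varepsilon\mu_l-\mu_u}{e^\varepsilon-1}$$
are probability measures. Since $\mu_l\ge e^{-\varepsilon}\mu_u$, every $\Delta\in\tau$ satisfies
$$\theta Q_+=\frac{e^\varepsilon\mu_u-\mu_l}{e^{2\varepsilon}-1}\le e^{-\varepsilon}\mu_u\le\mu_\Delta. \tag{5}$$
Likewise $\theta Q_-\le\mu_\Delta$. The affine combinations that define $Q_\pm$ send $x+l$ and $x+u$ to $x_\pm$. Hence (1) and (3) give constants $k_\pm$ such that
$$\mathbb E_{Q_\pm}W(p)=px_\pm-V(p)+k_\pm\quad\text{for all }p. \tag{6}$$
If $x_-<0$, the right side for $Q_-$ is negative for large $p$. This contradicts $W\ge0$.

Now let $x_->0$. Let $\alpha(p)$ and $\beta(p)$ be the suprema defining $W(p)$, restricted to $q\le0$ and to $q\ge0$ respectively. Both are nonnegative, $\alpha$ is nondecreasing, and $\beta$ is nonincreasing. A concave function that vanishes at $0$ cannot be positive on both sides of $0$. Thus at most one of $\alpha(p),\beta(p)$ is positive, and $W=\alpha+\beta$.

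Fix $\Delta$, and put $p=P(z_\Delta)$ and $p_\pm=P(x_\pm)$. Then $p_+\le p\le p_-$, and $W$ is almost surely finite at these prices. Monotonicity and nonnegativity give
$$\alpha(p)\ge W(p)-W(p_+),\qquad \beta(p)\ge W(p)-W(p_-).$$
We apply (5) to $\alpha$ and its counterpart to $\beta$, and then use (6) and $A_{x_\pm}(p_\pm)=0$:
$$\begin{aligned}
\mathbb E_\Delta W(p)&\ge\theta\,\mathbb E_{Q_+}\alpha(p)+\theta\,\mathbb E_{Q_-}\beta(p)\\
&\ge\theta\,\mathbb E_{Q_+}[W(p)-W(p_+)]+\theta\,\mathbb E_{Q_-}[W(p)-W(p_-)]\\
&=\theta A_{x_+}(p)+\theta A_{x_-}(p).
\end{aligned}$$
Since $A_{z_\Delta}(p)=0$, the last expression is $\mathbb E_{Z\sim\nu_\Delta}A_Z(p)$. Comparing (3) with (4) finishes the proof. ∎

The fee bound uses (3) at only three prices, all in the price range of the window. It is also stable. If (3) holds at those prices up to an additive error $\delta$, each of the four uses of (6) errs by at most $C\delta$. Thus $\Gamma(\Delta)\ge\Gamma^*(\Delta)-(1+4\theta C)\delta$.

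We now give a mechanism that attains the bound. It rejects private requests with $x_-\le0$, a condition that depends only on public data.

**Flattening Mechanism**

1. Execute the trade $\Delta$ and charge $\Gamma^*(\Delta)$.
2. Draw $T$ uniformly from the window.
3. Replace the spot price on $[x_-,x_+)$ by the constant $P(T)$, and leave it unchanged elsewhere. Call the result $\tilde P$.
4. Choose the state $x_+$ if $T<z_\Delta$, and $x_-$ otherwise. With probability $\theta$, switch to the other endpoint.
5. Publish this state and the curve $\tilde{\mathcal Y}(z)=\mathcal Y(x_+)+\int_z^{x_+}\tilde P(t)\,dt$.

The function $\tilde P$ is nonincreasing, so the output is again a CFMM as in §2.1. Non-private trades execute as usual, with no fee and no randomization. Measured relative to $x$, the random draws depend on neither the state nor the curve.

**Theorem 4.3.** *Let $d=1$. For every curve, state and specification with $x_->0$, the flattening mechanism is private and priceable with fee $\Gamma^*$. It is also truthful: among adaptive strategies with a bounded number of trades and integrable payments, one non-private trade to the true price maximizes expected profit.*

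*Proof.* The law of $T$ does not depend on $\Delta$. Given $T$, each endpoint has probability $\theta$ or $1-\theta=e^\varepsilon\theta$. This proves privacy.

For priceability, apply (2) to the new curve. The part outside the window contributes
$$O(p)=\int_0^{x_-}(p-P(t))_+\,dt+\int_{x_+}^\infty(P(t)-p)_+\,dt.$$
The window contributes $S(p-P(T))_+$ at state $x_+$, and $S(P(T)-p)_+$ at state $x_-$. Given $T=t\in(x_-,x_+)$, the state is $x_+$ with probability
$$\pi(t)=\theta+(1-2\theta)\mathbf 1[t<z_\Delta]=\nu_\Delta\big((t,\infty)\big).$$
Since $T$ has density $1/S$,
$$\mathbb E_\Delta W(p)=O(p)+\int_{x_-}^{x_+}\Big[\pi(t)(p-P(t))_++(1-\pi(t))(P(t)-p)_+\Big]dt.$$
By (2) and Tonelli's theorem, this equals $\mathbb E_{Z\sim\nu_\Delta}A_Z(p)$. Now (4) gives (3).

For truthfulness, fix the true price $\hat p$, and let $W_i$ be the arbitrage at $\hat p$ after trade $i$. On the curve then in force, trade $i$ earns
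$$G_i=W_{i-1}-A_{x+\Delta}(\hat p)-\Gamma(\Delta).$$
Given the past and the chosen trade, $W_i$ has mean $W_{i-1}-G_i$. This follows from (3) for private trades and is immediate for non-private ones. Over $n$ trades, padded with zero trades if necessary,
$$\mathbb E\sum_{i\le n} G_i=W_0-\mathbb EW_n\le W_0.$$
One non-private trade earns $W_0$. ∎

### 4.1 Choice of Noise on a Fixed Curve

The binary mechanism [9], as used in [12], keeps the curve and moves the state to $x_-$ or $x_+$, with mean $x+\Delta$. Denote its fee by $\Gamma_{\rm bin}$. The flattening mechanism gives the reserves of $X$ this same distribution, so all of its saving comes from the change of curve.

**Corollary 4.4.** *If $x_->0$, then $\Gamma^*\le\Gamma_{\rm bin}\le e^\varepsilon\Gamma^*$ on $\tau$. The two fees agree at $l$ and $u$, and $\Gamma_{\rm bin}(m)=\frac{e^\varepsilon+1}2\Gamma^*(m)$. No factor smaller than $e^\varepsilon$ holds for all curves and trades.*

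*Proof.* Let $D_\Delta(z)=A_z(P(x+\Delta))\ge0$. Each fee is the mean of $D_\Delta$ under the corresponding law of the state. Binary noise puts mass at most $e^\varepsilon\theta$ on each endpoint, and $\nu_\Delta$ puts at least $\theta$ there. This gives the upper bound, and Theorem 4.2 gives the lower one.

At $l$ and $u$ the two laws coincide. At $m$ we have $D_m(z_m)=0$, and the endpoint masses are $1/2$ and $\theta$.

For tightness, take $m<\Delta<u$ and a curve that is affine on the window except for a kink at $z_\Delta$. Then $D_\Delta$ vanishes on $[x_-,z_\Delta]$. The ratio of the fees is the binary probability of $x_+$ divided by $\theta$, which tends to $e^\varepsilon$ as $\Delta\to u$. ∎

The next result answers the question of [12] on state-independent noise, in the worst case over curves.

**Proposition 4.5.** *Suppose the curve has a maximal constant-sum segment of length at least $S$. Consider a private, priceable fixed-curve mechanism with state-independent noise. Unless it is the binary mechanism, it charges a positive fee for some trade at a state where $\Gamma^*\equiv0$.*

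*Proof.* Consider the two states at which the window lies in the segment and shares its left or its right endpoint. At both, $\Gamma^*\equiv0$ and $D_\Delta$ is positive outside the segment.

If the mechanism charges nothing at both states, state independence forces $Z$ to lie in the window almost surely. Under $Q_\pm$ the mean of $Z$ is $x_\pm$, so $Z=x_\pm$ almost surely under $Q_\pm$. Thus $\mu_u=(1-\theta)Q_++\theta Q_-$ is supported on the two endpoints. By privacy so is every $\mu_\Delta$, and its mean determines it. ∎

### 4.2 Relation Between Privacy Fee and the Shape of the Curve

Suppose $\mathcal Y$ is twice differentiable with $\mathcal Y''\le\lambda$ on the window. The variance of $\nu_\Delta$ is $\theta S^2/2+(C-1)(\Delta-m)^2$, which is largest at the ends of $\tau$. Hence
$$\Gamma^*(\Delta)\le\frac{\lambda w^2}{8}(C^2-1)=\frac{\lambda w^2e^\varepsilon}{2(e^\varepsilon-1)^2}. \tag{7}$$

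For comparison, the minimax variance of [16] has $C\coth(1/C)-1$ in place of $C^2-1$ for $\varepsilon\le0.712$, and this is strictly larger. For large $\varepsilon$ the gap to fixed-curve mechanisms is exponential. The following bound is a standard packing argument, in the manner of Balle et al. [5], which we include for the comparison.

**Proposition 4.6.** *If $\mathcal Y$ is twice differentiable with $\mathcal Y''\ge\lambda>0$ on $x+\tau$, every private, priceable fixed-curve mechanism has $\sup_\Delta\Gamma(\Delta)\ge\lambda w^2e^{-2\varepsilon/3}/64$.*

*Proof.* Clip $Z$ to $x+\tau$ and rescale this interval to $[0,1]$. Call the result $\bar Z$, and index trades by $s\in[0,1]$. Clipping does not increase $D_\Delta(Z)$, so $\sup\Gamma\ge\lambda w^2v/2$, where $v=\sup_s\mathbb E_s(\bar Z-s)^2$. Privacy implies $v>0$. Put $h=\sqrt{2v}$. It suffices to show $h\ge e^{-\varepsilon/3}/4$, so assume $h<1/4$.

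By Markov's inequality, $(s-h,s+h)$ has probability at least $1/2$ under input $s$. It therefore has probability at least $e^{-\varepsilon}/2$ under input $0$. There are at least $1/(4h)$ disjoint such intervals with $s\in[1/2,1]$, and all lie above $1/4$. Thus $h^2/2\ge\mathbb E_0\bar Z^2\ge e^{-\varepsilon}/(128h)$, as needed. ∎

A designer who chooses the curve can avoid this bound without ever reshaping it.

**Proposition 4.7.** *Suppose the window contains a point $k>S$ such that $\mathcal Y$ is affine on $[k-S,k]$ and on $[k,k+S]$, with a price drop $J$ at $k$. Then a private, priceable fixed-curve mechanism has fee $\Gamma^*(\Delta)\le\theta SJ$ for all $\Delta\in\tau$.*

*Proof.* Let $f_+=\mathbb E_{\nu_\Delta}(Z-k)_+$ and $f_-=\mathbb E_{\nu_\Delta}(k-Z)_+$. Then $f_\pm$ lies between $\theta|x_\pm-k|$ and $(1-\theta)|x_\pm-k|$.

Move to $k\pm S$ with probability $f_\pm/S$, and to $k$ otherwise. The last probability lies in $[\theta,1-\theta]$. Each of the three probabilities therefore varies by a factor of at most $e^\varepsilon$ over $\tau$, which gives privacy.

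This law agrees with $\nu_\Delta$ on the means of $Z$ and $(Z-k)_+$. On $[k-S,k+S]$ the curve is an affine function plus $J(z-k)_+$. So the mechanism is priceable with fee $\Gamma^*(\Delta)=J\min(f_+,f_-)$. The atom at $z_\Delta$ contributes to at most one of $f_\pm$, and the other is at most $\theta S$. ∎

For example, consider a staircase with steps of length $S$ and price drops $\lambda S$, which has average curvature $\lambda$. When the window lies within one step, binary noise is free. Otherwise Proposition 4.7 applies. For this specification, every state in the interior of the staircase has fee at most $\lambda\theta S^2$, which is $O(\lambda w^2e^{-\varepsilon})$ for $\varepsilon\ge1$. Since the curve never changes, this holds after any number of trades.

### 4.3 Relation Between Privacy Fee and the Number of Assets

Now let $d\ge1$ be arbitrary, and let $p_0$ be the spot price at $x$, so that $A_x(p_0)=0$. We measure prices from $p_0$. Put $a(p)=A_x(p_0+p)$ on $\Omega=(0,\infty)^d-p_0$, and shift $W$ in the same way. The matrix $\nabla^2a$ is the pool's liquidity.

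Fix any Euclidean norm on trades and its dual on prices, and use orthonormal coordinates. The masking set is $\tau=\{\Delta:|\Delta|\le R\}$.

**Assumption 4.8 (Depth).** $\Omega$ contains the closed ball $B$ of radius $50\,CRd^{3/2}$ about $0$. On $B$, the function $a$ is twice continuously differentiable and $I\preceq\nabla^2a\preceq2I$.

Any smooth pool with positive definite liquidity at $p_0$, such as a weighted geometric mean pool, satisfies this for a suitable norm once $R$ is small enough. In that norm the slippage of a trade $\Delta\in\tau$ is of order $|\Delta|^2$.

**Definition 4.9 (Mobility).** A mechanism has *mobility* $\kappa\in[0,1]$ if $W-(1-\kappa)a$ is almost surely convex on $\Omega$.

Such a mechanism keeps at least a fraction $1-\kappa$ of the liquidity at every price and in every direction. Fixed-curve mechanisms have mobility $0$, and mobility $1$ is no restriction.

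**Theorem 4.10.** *Under Assumption 4.8, let $\Gamma_\kappa$ be the infimum of $\sup_{\Delta\in\tau}\Gamma(\Delta)$ over private, priceable mechanisms of mobility $\kappa$. Then*
$$\frac{R^2}{36(e^\varepsilon-1)^2}\cdot\frac d{1+\kappa d}\;\le\;\Gamma_\kappa\;\le\;3C^2R^2\cdot\frac d{1+\kappa d}.$$
*In particular, $\Gamma_\kappa=\Theta\big(R^2d/(\varepsilon^2(1+\kappa d))\big)$ for $\varepsilon\le1$, with absolute constants.*

Appendix A gives the proof. Informally, privacy forces a displacement of the reserves of length about $R\sqrt d/\varepsilon$. Its cost is its squared length divided by the liquidity along it. Since the direction is random, the pool can multiply the liquidity in that direction by about $1+\kappa d$, give up a fraction $\kappa$ in the others, and leave the expected liquidity unchanged.

## 5 Conclusions

For a single trade and an exactly matching fee, we found the least privacy fee of a two-asset CFMM. We also found its order for deep multi-asset pools at $\varepsilon\le1$. Changing the curve improves on binary noise by a factor of up to $e^\varepsilon$ in the first case. In the second, it improves the worst-case fee of every fixed-curve mechanism by a factor of order at least $d$.

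Reshaping persists after the trade. A later trader may face a less liquid curve and a larger fee, and we do not claim that our mechanisms minimize the total fee over a sequence of trades. Proposition 4.7 avoids this issue for staircase curves. Finding the least total fee for general curves, and the exact constant for many assets, remains open.

## A Proof of Theorem 4.10

We have $a\ge0$, $a(0)=0$ and $\nabla a(0)=0$. Hence $|p|^2/2\le a(p)\le|p|^2$ on $B$. By (1), priceability reads
$$\mathbb E_\Delta W(p)=a(p)+\langle\Delta,p\rangle+D(\Delta)+\Gamma(\Delta), \tag{8}$$
where $D(\Delta)=A_{x+\Delta}(p_0)\ge0$ and $D(0)=0$.

Let $n$ be a uniform unit vector and put $c_d=\mathbb E|n_1|$. Then
$$\sqrt{2/(\pi d)}\le c_d\le1/\sqrt d.$$
The upper bound is Jensen's inequality. For the lower bound, a standard Gaussian vector $N$ satisfies $\sqrt{2/\pi}=\mathbb E|N_1|=c_d\,\mathbb E|N|\le c_d\sqrt d$.

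### A.1 Lower Bound

We bound $\gamma=\Gamma(0)=\mathbb E_0W(0)$.

**Step 1: privacy forces a steep arbitrage function.** By (8), $W$ is almost surely finite on a countable dense subset of $\Omega$. By convexity it is then finite on $\Omega$. Its difference quotients at $0$ are monotone and lie between integrable ones, so directional derivatives commute with expectation.

For each basis vector $b$, the nonnegative variable $W'(0;b)+W'(0;-b)$ thus has mean zero. Hence $W$ is almost surely differentiable at $0$, and $Z=\nabla W(0)$ satisfies $\mathbb E_\Delta Z=\Delta$.

For a unit vector $b$, let $f$ and $f'$ be the densities of $\mu_{Rb}$ and $\mu_{-Rb}$ with respect to $\mu_0$. The numbers $f,f',1$ are almost surely within a factor $e^\varepsilon$ of each other, so $|f-f'|\le e^\varepsilon-1$. Therefore
$$2R=\mathbb E_0\big[(f-f')\langle Z,b\rangle\big]\le(e^\varepsilon-1)\,\mathbb E_0|\langle Z,b\rangle|.$$
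Averaging over $b$ gives
$$c_d\,\mathbb E_0|Z|\ge r:=\frac{2R}{e^\varepsilon-1}. \tag{9}$$

**Step 2: a steep nonnegative function must bend.** Fix a realization and let $U=W-(1-\kappa)a$. This function is convex, with $U(0)=W(0)$ and $\nabla U(0)=Z$. It satisfies $U(p)\ge-|p|^2$ on $B$. We claim that some vector $y$ with $|y|\le4\sqrt{W(0)}$ satisfies
$$U(p)+W(0)\ge\max\{\langle y,p\rangle,\langle Z,p\rangle\}\quad\text{on }B. \tag{10}$$

The inequality for $Z$ is the tangent inequality at $0$. To find $y$, let $p^*$ minimize $U(p)+2|p|^2$ on $B$. Then
$$|p^*|^2\le U(p^*)+2|p^*|^2\le W(0).$$

*Case 1: $p^*$ is interior.* Then $y=-4p^*$ is a subgradient of $U$ at $p^*$, so $U(p)\ge U(p^*)+4|p^*|^2+\langle y,p\rangle\ge\langle y,p\rangle$.

*Case 2: $p^*$ is on the boundary.* Then $U(p)\ge-|p^*|^2\ge-W(0)$ on $B$, and $y=0$ works.

**Step 3: mobility limits the average bend.** Put $\kappa'=\kappa+1/d$ and $t=r/(4\kappa')$. Since $t\le rd/4\le CRd$, the sphere of radius $t$ lies in $B$. The average of the right side of (10) over this sphere is
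$$\tfrac12tc_d|Z-y|\ge\tfrac12tc_d\big(|Z|-4\sqrt{W(0)}\big).$$
By (8), at each point of the sphere the left side of (10) has $\mu_0$-mean $\kappa a(p)+2\gamma\le\kappa t^2+2\gamma$. Together with (9) and Jensen's inequality, this gives
$$r\le4c_d\sqrt\gamma+2\kappa t+\frac{4\gamma}t\le4\sqrt{\kappa'\gamma}+\frac r2+\frac{16\kappa'\gamma}r.$$
Thus $v=4\sqrt{\kappa'\gamma}/r$ satisfies $v+v^2\ge1/2$, and so $v\ge1/3$. We conclude that $\gamma\ge r^2/(144\kappa')$, which is the stated bound.

### A.2 Upper Bound

**The noise.** Let $\zeta=CR/c_d$. Draw $n$ uniformly. Then draw a sign $s$ with conditional mean $\frac{|\Delta|}{CR}\operatorname{sign}\langle n,\Delta\rangle$, and put $Z=s\zeta n$. Each sign has conditional probability in $[\theta,1-\theta]$, so $(n,s)$ is private. Rotational symmetry gives $\mathbb E_\Delta Z=\Delta$. The published quote will be a function of $(n,s)$.

Let $\rho=16\zeta d$. Since $2\rho<41\,CRd^{3/2}$, the closed ball of radius $2\rho$ lies in the interior of $B$. Convexity and $a(0)=0$ give
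$$a(p)\ge\rho|p|/2\ge2\zeta|p|\qquad\text{for }p\in\Omega,\ |p|\ge\rho. \tag{11}$$

**The reshaping.** Suppose first that $\kappa d\ge2$. Define
$$\psi(t)=\max_{|v|\le\zeta}\Big(vt-\frac{v^2}{\kappa d}\Big),\qquad \bar\psi(p)=\mathbb E_n\psi(\langle n,p\rangle),\qquad h(p)=\psi(\langle n,p\rangle)-\bar\psi(p).$$
The function $\psi$ is convex and $\zeta$-Lipschitz, and its derivative is $(\kappa d/2)$-Lipschitz. Also
$$\max\{0,\ \zeta|t|-\zeta^2/(\kappa d)\}\le\psi(t)\le\min\{\zeta|t|,\ \kappa dt^2/4\}.$$
Since $\mathbb E\,nn^{\top}=I/d$, it follows that
$$\bar\psi(p)\le\tfrac\kappa4|p|^2,\qquad |h(p)|\le\zeta|p|,\qquad|\nabla h|\le2\zeta,\qquad\nabla^2h\succeq-\tfrac\kappa2I\ \text{ almost everywhere}.$$

Define the radial cutoff
$$\chi(p)=\begin{cases}1&|p|\le\rho,\\ 1-2(|p|-\rho)^2/\rho^2&\rho\le|p|\le3\rho/2,\\ 2(2\rho-|p|)^2/\rho^2&3\rho/2\le|p|\le2\rho,\\ 0&|p|\ge2\rho.\end{cases}$$
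It has a Lipschitz gradient, with $|\nabla\chi|\le2/\rho$ and $\|\nabla^2\chi\|\le4/\rho^2$ almost everywhere. Set
$$F(p)=a(p)+\langle Z,p\rangle+\chi(p)h(p).$$

**Mobility.** By the product rule, almost everywhere,
$$\nabla^2(\chi h)\succeq-\Big(\frac\kappa2+\frac{8\zeta}\rho+\frac{8\zeta}\rho\Big)I=-\Big(\frac\kappa2+\frac1d\Big)I\succeq-\kappa I.$$
So $\kappa a+\chi h$, which has a Lipschitz gradient on $B$, is convex there. Off the support of $\chi$ it equals $\kappa a$. It is therefore locally convex on $\Omega$, and hence convex. Thus $F-(1-\kappa)a$ is convex, and so is $F$.

**The minimum of $F$.** For $|p|\le\rho$,
$$F(p)=\big(a(p)-\bar\psi(p)\big)+\big(\psi(\langle n,p\rangle)+s\zeta\langle n,p\rangle\big)\ge-\frac{\zeta^2}{\kappa d}.$$
For $|p|\ge\rho$, (11) gives $F(p)\ge0$.

If instead $\kappa d<2$, take $h=0$. Then $F-(1-\kappa)a$ is again convex. We have $F\ge|p|^2/2-\zeta|p|\ge-\zeta^2/2$ for $|p|\le\rho$, and $F\ge0$ elsewhere. In both cases $F(0)=0$, so $c=-\inf_\Omega F$ satisfies
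$$0\le c\le\frac{\zeta^2}{\max\{2,\kappa d\}}.$$

**The quote and the fee.** Let $W=F+c$, and publish
$$g(q)=\sup_{p\in\Omega}\big(-\langle p_0+p,q\rangle-W(p)\big).$$
This function is closed and convex, and $g(0)=-\inf W=0$. Its arbitrage function on $\Omega$ is $W$, because a finite convex function on an open convex set is the supremum of its affine minorants.

The law of $n$ does not depend on $\Delta$, so $\mathbb E_\Delta h(p)=0$. Hence (8) holds with $\Gamma(\Delta)=\mathbb E_\Delta c-D(\Delta)$. Finally,
$$\Gamma(\Delta)\le\frac{\zeta^2}{\max\{2,\kappa d\}}\le\frac{3\zeta^2}{2(1+\kappa d)}\le\frac{3\pi}4\,C^2R^2\,\frac d{1+\kappa d}.\qquad∎$$

## B The Least Fee on the Constant Product CFMM

For $\mathcal Y(z)=K/z$, Definition 4.1 gives
$$\Gamma^*(\Delta)=K\Big(\frac\theta{x_-}+\frac\theta{x_+}+\frac{1-2\theta}{z_\Delta}-\frac1{x+\Delta}\Big).$$

Take the example of [12], with $x=100$, $K=10^4$, $\tau=[0,2]$, $\Delta=1$ and $\varepsilon=2$. The window is about $[99.69,102.31]$. Binary noise costs $1.67\times10^{-2}$ units of $Y$. The flattening mechanism costs $3.99\times10^{-3}$, and no private, priceable mechanism costs less.

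At $\varepsilon=5$ the two fees are $9.97\times10^{-3}$ and $1.33\times10^{-4}$. For $\varepsilon<\ln1.02$, no private, priceable mechanism can serve this request.
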